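# GENERIC MINIMIZATION OF INCREASING FUNCTIONS WITHOUT COMPLETE REGULARITY OF THE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rubinov and Zaslavski proved a generic existence theorem for coercive increasing functions on a closed subset $K$ of an ordered Banach space in which bounded decreasing sequences converge in norm. We remove this hypothesis in two ways.

First, convergence in a weaker topology suffices if $K$ and the cone are closed in that topology and the functions have increasing norm lower semicontinuous extensions to the whole space. For weak\* closed sets and pointed cones in the dual of a separable space, such as $L_\infty[0,1]$, all such coercive functions outside a $\sigma$-porous set have a unique minimizer.

Second, for any normal cone and several natural classes of increasing functions, we give a necessary and sufficient condition on $K$ for the conclusion of the Rubinov–Zaslavski theorem. For separable $K$ this condition also characterizes generic existence. For arbitrary $K$, generic existence and uniqueness in these classes are characterized by a Banach–Mazur game.

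2020 *Mathematics subject classification*: primary 49J27, 49K40; secondary 46B40, 54E52.
*Keywords and phrases*: increasing function, ordered Banach space, generic property, porosity, strictly minimal point, Banach–Mazur game.

## 1. Introduction

This paper is concerned with the problem

$$(P_f)\qquad\qquad f(x)\longrightarrow\min,\qquad x\in K,$$

where $K$ is a closed subset of a Banach space $X$ ordered by a cone $X_+$, and $f$ is coercive and increasing. An individual problem may have no solution. One therefore asks whether $(P_f)$ is solvable for all $f$ in a complete metric space $\mathscr M$, apart from a set of the first category or a $\sigma$-porous set. Without the monotonicity constraint, such questions are answered by the variational principles of Deville, Godefroy and Zizler [5], Ioffe and Zaslavski [7], and Deville and Revalski [6].

Rubinov and Zaslavski [11] introduced perturbations that preserve monotonicity. They worked with normal cones that are completely regular, which means the following.

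**Property (A):** Every norm-bounded decreasing sequence converges in norm.

Their main result [11, Theorem 3.1] applies to classes $\mathscr M$ that contain enough of these perturbations. It says that a generic $h\in\mathscr M$ has a greatest minimizer $y^h$, and that approximate minimizers of functions near $h$ lie below $y^h$ up to a vector of small norm. They obtained uniqueness under further assumptions on the minimal elements of $K$. They also showed that the theorem fails in $C(T)$. Zaslavski [13] later proved that the unsolvable problems form a $\sigma$-porous set in spaces of increasing functions; see also [14], and [12] for porosity results on strict monotonicity. To our knowledge, the later existence theory has kept property (A), which excludes $\ell_\infty$, $L_\infty[0,1]$, $c_0$ and $C[0,1]$.

We answer two questions about spaces without (A).

The first is whether a weaker convergence of decreasing sequences can replace (A) when the functions remain semicontinuous only in norm. Theorem 3.1 shows that it can, provided $K$ and $X_+$ are closed for that convergence and the functions have increasing lower semicontinuous extensions to $X$. The theorem contains [11, Theorem 3.1] and does not require normality. It gives uniqueness whenever $X$ has a strictly positive functional, and a $\sigma$-porous exceptional set for classes closed under a simple maximum operation. In particular it applies to every weak\* closed subset of $L_\infty[0,1]$. This is not a consequence of the Weierstrass theorem: in Section 8 the weak\* lower semicontinuous functions form a nowhere dense subset of $\mathscr M$.

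The second question is for which individual sets $K$ the theorem of [11] is true. Theorem 3.4 settles this for normal cones and the following classes.

- For the class $\mathscr C$ of continuous increasing functions defined in Section 2, and for its convex and quasiconvex subclasses, the condition is $K\subset\operatorname{cl}(\operatorname{Str}K+X_+)$. Here $\operatorname{Str}K$ is the set of strictly minimal points.
- For the class of all coercive increasing lower semicontinuous functions on $K$, and for its quasiconvex subclass, the condition is that every point of $K$ dominates a minimal point.

If $K$ is separable and the condition fails, the solvable problems are $\sigma$-porous in some nonempty open subset of $\mathscr M$. For nonseparable $K$, generic existence, generic uniqueness and generic well-posedness are different properties. Theorem 3.3 characterizes each of them for the same classes.

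The proofs use several earlier ideas. The gauge $\lambda$ below and the correction of an almost decreasing sequence to a decreasing one come from [11]. Our maximum perturbation is a variant of those in [7] and [11, Proposition 5.2]. The gauge defines a quasi-metric; variational principles for quasi-metrics are studied in [3]. The connection between the Banach–Mazur game and generic optimization is due to Kenderov and Revalski [9], who treated continuous functions on completely regular topological spaces; see also [2, 4, 10]. We adapt it to two topologies defined by the order, which in general are not even $T_1$. Uniqueness comes from Proposition 4.1: a prescribed increasing Lipschitz function converges along all minimizing sequences of a typical $h$, with no regularity assumption on the cone.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $X_+$ is a closed convex cone with $X_+\cap(-X_+)=\{0\}$, and $K\subset X$ is nonempty and closed. Topological terms in $X$ refer to the norm unless another topology is named. Put

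$$\lambda(x)=\inf\{\|y\|:y\ge x\},\qquad B(x,r)=\{z\in K:\lambda(z-x)<r\}.$$

The function $\lambda$ is sublinear and increasing, and $0\le\lambda(x)\le\|x\|$ [11, Proposition 6.1].

The cone is *normal* if there is $C$ such that $0\le x\le y$ implies $\|x\|\le C\|y\|$. In that case

$$\|x\|\le\kappa\,(\lambda(x)+\lambda(-x)),\qquad \kappa=C+1,\tag{1}$$

because $x\le u$ and $-x\le v$ imply $0\le x+v\le u+v$. Normality is assumed only where stated.

Fix $a\in\mathbb R$ and a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ that tends to infinity. As in [11], let $\mathscr A$ be the set of lower semicontinuous $f:K\to\mathbb R$ with $f(x)\ge\Phi(\|x\|)-a$ on $K$. Uniform convergence on bounded sets is induced by the complete metric

$$d(f,g)=\sum_{N=1}^\infty2^{-N}\min\{1,\|f-g\|_N\},\qquad \|u\|_N=\sup\{|u(x)|:x\in K,\ \|x\|\le N\},$$

where $\sup\emptyset=0$. We write $\inf f$ for the infimum over $K$, and

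$$S(f,\delta)=\{x\in K:f(x)<\inf f+\delta\}.$$

For $c\in\mathbb R$ fix a positive integer $N(c)$ with $\Phi(N(c))-a\ge c+2$.

**LEMMA 2.1.** *Let $f,h\in\mathscr A$, $\inf f\le c$, $N=N(c)$ and $\|f-h\|_N\le\eta\le1$. Then $S(f,1)$ and $S(h,1)$ lie in the ball $\{\|x\|\le N\}$, and for $0<\delta\le1$,*
$$S(h,\delta)\subset S(f,\delta+2\eta),\qquad S(f,\delta)\subset S(h,\delta+2\eta).$$

PROOF. Outside the ball, every member of $\mathscr A$ is at least $c+2$. Hence $S(f,1)$ lies in the ball, and $\inf h\le\inf f+\eta\le c+1$. It follows that $S(h,1)$ lies in the ball and $\inf f\le\inf h+\eta$. The inclusions follow. □

In particular, for $0<\delta\le1$ and all $h$ in a neighborhood of $f$,

$$S(h,\delta/3)\subset S(f,\delta),\qquad S(f,\delta/3)\subset S(h,\delta).\tag{2}$$

We call $(P_h)$ *well-posed* if it has a solution to which every minimizing sequence converges in norm. Equivalently, $\operatorname{diam}S(h,\delta)\to0$ as $\delta\to0$. By (2), if $h_k\to h$ and $h_k(z_k)-\inf h_k\to0$, then $(z_k)$ is minimizing for $h$. Our statements about minimizing sequences therefore include stability under changes of the cost.

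From now on $\mathscr M$ is a nonempty closed subset of $\mathscr A$. We use the following localization property.

**Property (L):** For each $f\in\mathscr M$, each neighborhood $U$ of $f$ in $\mathscr M$ and each $\gamma>0$, there is $\delta>0$ such that for every $x\in S(f,\delta)$ there are $g\in U$ and $\eta>0$ with $S(g,\eta)\subset B(x,\gamma)$.

**DEFINITION 2.1.** The class $\mathscr M$ is *stable* if, for all $f\in\mathscr M$, $x\in K$ and $t>0$, it contains the function
$$f_{x,t}(z)=\max\{f(z),\,f(x)+t\lambda(z-x)\}.$$

We have $0\le f_{x,t}(z)-f(z)\le f(x)-\inf f+t\|z-x\|$. From this and the definition,

$$\inf f_{x,t}=f_{x,t}(x)=f(x),\qquad S(f_{x,t},\eta)\subset B(x,\eta/t),\tag{3}$$

$$d(f,f_{x,t})\le f(x)-\inf f+t(2+\|x\|).\tag{4}$$

**PROPOSITION 2.1.** *Stable classes have property* (L). *So do classes with property* (M) *of* [11].

PROOF. The first assertion follows from (3), (4) and the boundedness of $S(f,1)$.

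Property (M) provides a strictly increasing function $\beta$ with $\beta(0)=0$, and a function $\lambda_1$ with $\lambda_1(z)\ge\inf\{\beta(\|y\|):y\ge z\}$, for which the following holds. For $f\in\mathscr M$, small $\gamma_1>0$, $0<\delta<\gamma_1^2$ and $x\in S(f,\delta)$, there is $g\in\mathscr M$ with
$$0\le g-f\le\gamma_1\mu(\cdot-x),\qquad \lambda_1(z-x)<\gamma_1\quad(z\in S(g,\delta)).$$
Here $\mu$ is bounded on bounded sets and depends only on $f$ and $\lambda_1$. Since $S(f,1)$ is bounded, $g\in U$ for small $\gamma_1$, uniformly in $x$. If also $\gamma_1\le\beta(\gamma)$, then $S(g,\delta)\subset B(x,\gamma)$. □

Let $\mathscr I$ be the set of $f\in\mathscr A$ such that, for $x_n,y\in K$,

$$\lambda(y-x_n)\to0\quad\text{implies}\quad f(y)\le\liminf_n f(x_n).\tag{5}$$

Let $\mathscr C$ be the set of $f\in\mathscr I$ such that, in addition,

$$\lambda(x_n-y)\to0\quad\text{implies}\quad f(y)\ge\limsup_n f(x_n).\tag{6}$$

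We show in Section 6 that $\mathscr I$ consists of the members of $\mathscr A$ with an increasing lower semicontinuous extension $X\to(-\infty,+\infty]$. The class $\mathscr C$ contains those with a real continuous increasing extension. Both classes are closed and stable.

A set $E\subset\mathscr M$ is *porous* if there are $\alpha,r_0>0$ such that, for all $f\in E$ and $0<r\le r_0$, the open ball of $(\mathscr M,d)$ with center $f$ and radius $r$ contains an open ball of radius $\alpha r$ that misses $E$. Requiring this for all $f\in\mathscr M$ gives the same notion. A set is *$\sigma$-porous* if it is a countable union of porous sets, and *residual* if it contains a countable intersection of dense open sets.

We call $\mathscr H\subset\mathscr M$ *large* if it is residual and, in case $\mathscr M$ is stable, its complement is $\sigma$-porous. Countable intersections of large sets are large.

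## 3. The main results

**THEOREM 3.1.** *Let $\theta$ be a Hausdorff vector topology on $X$, not stronger than the norm topology, such that*

- *$X_+$ is $\theta$-closed and every norm-bounded decreasing sequence is $\theta$-convergent;*
- *$K$ contains the limit of each of its norm-bounded $\theta$-convergent sequences.*

*Let $\mathscr M$ have property* (L), *and suppose that each of its members either belongs to $\mathscr I$ or is $\theta$-lower semicontinuous. Then there is a large set $\mathscr H\subset\mathscr M$ such that each $h\in\mathscr H$ has a point $y^h\in K$ with the following properties:*

(i) *$h(y^h)=\inf h$;*

(ii) *every minimizer $x$ of $h$ satisfies $x\le y^h$;*

(iii) *for each $\theta$-neighborhood $W$ of $0$ there are $\delta>0$ and a neighborhood $U$ of $h$ such that $S(h',\delta)\subset y^h+W-X_+$ for all $h'\in U$.*

*If $p\in X^*$ satisfies $p>0$ on $X_+\setminus\{0\}$, then $\mathscr H$ can be chosen so that also*

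(iv) *$y^h$ is the only minimizer of $h$, and $p(z_k)\to p(y^h)$ for every minimizing sequence $(z_k)$.*

When $\theta$ is the norm topology, the assumptions reduce to (A) and (L), and (i)–(iii) are the assertions of [11, Theorem 3.1]. Weaker topologies are treated in Section 7.

The remaining theorems assume no convergence of decreasing sequences.

**THEOREM 3.2.** *Let $X_+$ be normal, let $K$ be separable and let $\mathscr M$ have property* (L). *Then for all $h$ in a large subset of $\mathscr M$, the problem $(P_h)$ either has no solution or is well-posed.*

To state the criteria we need two topologies on $K$. The sets $B(x,r)$, $r>0$, form a base of open neighborhoods of $x$ for a topology $\tau_\lambda$. The sets $D(x)=K\cap(x-X_+)$, $x\in K$, form a base for a finer topology $\tau_\le$.

**DEFINITION 3.1.** The pair $(\mathscr M,\tau)$ is *admissible* in either of the following cases.

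(I) $\tau=\tau_\lambda$, and $\mathscr M$ is a nonempty closed stable subset of $\mathscr C$.

(II) $\tau=\tau_\le$, and $\mathscr M\neq\emptyset$ is the set of all increasing members of $\mathscr A$ or, for convex $K$, the set of all increasing quasiconvex members.

The classes in (II) are those denoted $\mathscr M_{incr}$ and $\mathscr M^{qc}_{incr}$ in [11]. They are closed and stable.

In the *Banach–Mazur game* on $(K,\tau)$, two players alternately choose nonempty open sets
$$V_1\supset W_1\supset V_2\supset W_2\supset\cdots,$$
the second player choosing the sets $W_n$. The *filter of the play* is the filter generated by the sets $V_n$. For $h\in\mathscr A$, let $\mathfrak F(h)$ be the filter generated by the sets $S(h,\delta)$, $\delta>0$. It determines the minimizing sequences of $h$, and its intersection is the set of minimizers.

**THEOREM 3.3.** *Let $(\mathscr M,\tau)$ be admissible and let $\mathscr P$ be any collection of filters on $K$. The set $\{h\in\mathscr M:\mathfrak F(h)\in\mathscr P\}$ is residual if and only if the second player has a strategy ensuring that the filter of the play belongs to $\mathscr P$.*

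*In particular, $(P_h)$ has a solution for generic $h$ if and only if the second player can force $\bigcap_nV_n\ne\emptyset$. It has exactly one solution for generic $h$ if and only if the second player can force $\bigcap_nV_n$ to be a singleton.*

Thus all classes of type (I) have the same generic behavior of minimizers and minimizing sequences.

Let $\operatorname{Min}K$ be the set of minimal points of $K$. A point $x\in K$ is *strictly minimal* if $\operatorname{diam}B(x,r)\to0$ as $r\to0$. This is the strict efficiency used in vector optimization by Bednarczuk [1]. The set of these points is denoted by $\operatorname{Str}K$.

**THEOREM 3.4.** *Let $X_+$ be normal and let $(\mathscr M,\tau)$ be admissible. The following are equivalent.*

(a) *The conclusion of* [11, Theorem 3.1] *holds: for all $h$ in a residual set,* (i)–(iii) *are true with $\theta$ the norm topology.*

(b) *The problem $(P_h)$ is well-posed for all $h$ in a residual set.*

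(c) *$K\subset\operatorname{cl}(\operatorname{Str}K+X_+)$ in case* (I); *$K\subset\operatorname{Min}K+X_+$ in case* (II).

*If $K$ is separable, they are also equivalent to:*

(d) *The problem $(P_h)$ has a solution for all $h$ in a residual set.*

*If $K$ is separable and* (c) *fails, there is a nonempty open $U\subset\mathscr M$ such that the functions in $U$ having a minimizer form a $\sigma$-porous set. One can take $U=\mathscr M$ if $\operatorname{Str}K$ in case* (I), *or $\operatorname{Min}K$ in case* (II), *is empty.*

**REMARK 3.1.** Theorems 3.1 and 3.2 allow the abstract classes of [11]. Theorems 3.3 and 3.4 are asserted only for admissible pairs. They cover the convex members of $\mathscr C$, but make no claim about the class of all lower semicontinuous convex increasing functions on $K$.

## 4. Proof of Theorems 3.1 and 3.2

Let $\mathscr L$ be the set of functions $\varphi:X\to\mathbb R$ with
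$$\varphi(x)-\varphi(y)\le\lambda(x-y)\qquad(x,y\in X).$$
These functions are Lipschitz. The set $\mathscr L$ contains the positive linear functionals of norm at most $1$. By subadditivity of $\lambda$, it also contains $\lambda(\cdot-z)$ and $-\lambda(z-\cdot)$ for every $z\in X$.

For $\varphi\in\mathscr L$ and $0<\varepsilon<1$, let $G(\varphi,\varepsilon)$ be the set of $h\in\mathscr M$ for which there are $x\in S(h,\varepsilon)$ and $\delta>0$ such that

$$\lambda(z-x)<\varepsilon\quad\text{and}\quad\varphi(z)>\varphi(x)-\varepsilon\qquad\text{for all }z\in S(h,\delta).\tag{7}$$

**LEMMA 4.1.** *If $\mathscr M$ has property* (L), *then $G(\varphi,\varepsilon)$ has dense interior.*

PROOF. Let $U\subset\mathscr M$ be nonempty and open. By Lemma 2.1 and (2), we may shrink $U$ so that $\bigcup_{h\in U}S(h,1)$ is bounded and
$$S(f,\varepsilon/9)\subset S(h,\varepsilon)\qquad(f,h\in U).$$
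Then the function
$$\omega(h)=\sup_{0<\delta\le1}\ \inf\{\varphi(z):z\in S(h,\delta)\}$$
is bounded on $U$. Let $\omega_0$ be its infimum over $U$, and choose $f\in U$ with $\omega(f)<\omega_0+\varepsilon/2$.

Apply (L) to $f$, $U$ and $\gamma=\varepsilon$, taking $\delta\le\varepsilon/9$. There is $x\in S(f,\delta)$ with $\varphi(x)<\omega_0+\varepsilon/2$. We obtain $g\in U$ and $\eta\in(0,1]$ with $S(g,\eta)\subset B(x,\varepsilon)$. Since $\omega(g)\ge\omega_0$, we may decrease $\eta$ so that
$$\varphi(z)>\omega_0-\varepsilon/2>\varphi(x)-\varepsilon\qquad(z\in S(g,\eta)).$$
Every $h\in U$ sufficiently near $g$ satisfies $S(h,\eta/3)\subset S(g,\eta)$ and $x\in S(h,\varepsilon)$. Such an $h$ belongs to $G(\varphi,\varepsilon)$. □

**LEMMA 4.2.** *If $\mathscr M$ is stable, then $\mathscr M\setminus G(\varphi,\varepsilon)$ is $\sigma$-porous.*

PROOF. It suffices to show that, for each positive integer $c$, the set
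$$E_c=\{f\in\mathscr M\setminus G(\varphi,\varepsilon):\inf f\le c\}$$
is porous. Put $N=N(c+1)$, and let $L$ be a bound for $|\varphi|$ on $\{\|x\|\le N\}$. Let
$$f\in E_c,\qquad 0<t\le\frac1{2L+4},\qquad \eta=\frac{\varepsilon t}4.$$
The set $S(f,1)$ lies in that ball. Choose $x\in S(f,1)$ such that

$$f(x)+t\varphi(x)<f(z)+t\varphi(z)+\eta\qquad(z\in S(f,1)).\tag{8}$$

Then $f(x)\le\inf f+(2L+1)t$. By (3) and (4), the function $g=f_{x,t}\in\mathscr M$ satisfies
$$\inf g=g(x)=f(x)\le c+1,\qquad d(f,g)\le(2L+N+3)t.$$

Suppose that $h\in\mathscr M$ and $d(h,g)<2^{-N}\eta$. Then $\|h-g\|_N<\eta$. Lemma 2.1 gives
$$x\in S(h,3\eta)\subset S(h,\varepsilon),\qquad S(h,\eta)\subset S(g,3\eta).$$
Let $z\in S(h,\eta)$. By (3), $\lambda(z-x)<3\eta/t<\varepsilon$. Also
$$f(z)\le g(z)<f(x)+3\eta\le\inf f+(2L+4)t\le\inf f+1.$$
So (8) applies to $z$, and
$$t(\varphi(x)-\varphi(z))<f(z)-f(x)+\eta<4\eta=\varepsilon t.$$
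Thus (7) holds with $\delta=\eta$, and $h\notin E_c$.

We have found a ball of radius $2^{-N-2}\varepsilon t$ that misses $E_c$ and lies in the ball of radius $(2L+N+4)t$ about $f$. The constants and the range of $t$ do not depend on $f\in E_c$, so $E_c$ is porous. □

**PROPOSITION 4.1.** *Let $\mathscr M$ have property* (L), *and let $\varphi_1,\varphi_2,\ldots\in\mathscr L$. There is a large set $\mathscr H$ such that for every $h\in\mathscr H$:*

(a) *there are $x_n\in S(h,2^{-n})$ and $\delta_n\in(0,1]$ with $x_{n+1}\in S(h,\delta_n)\subset B(x_n,2^{-n})$ for all $n\ge1$;*

(b) *for each $k$, the oscillation of $\varphi_k$ on $S(h,\delta)$ tends to $0$ as $\delta\to0$.*

PROOF. By the two lemmas, the set $\mathscr H=\bigcap_{k\ge1,\,j\ge2}G(\varphi_k,1/j)$ is large. Let $h\in\mathscr H$.

For (a), put $\delta_0=1$. At step $n$, choose $j$ with $1/j\le\min\{2^{-n},\delta_{n-1}\}$, and take $x_n$ and $\delta_n\le1$ from the definition of $G(\varphi_1,1/j)$.

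For (b), note that (7) and $\varphi\in\mathscr L$ give $|\varphi(z)-\varphi(x)|<\varepsilon$ on $S(h,\delta)$. □

PROOF (of Theorem 3.1). If $p$ is given, scale it so that $\|p\|\le1$. Otherwise put $p=0$. Apply Proposition 4.1 with $\varphi_k=p$ for all $k$, and let $h\in\mathscr H$.

As in [11], choose $v_n\ge x_{n+1}-x_n$ with $\|v_n\|<2^{-n}$, and set
$$u_n=\sum_{q\ge n}v_q,\qquad y_n=x_n+u_n.$$
The sequence $(x_n)$ lies in the bounded set $S(h,1)$, and $\|u_n\|\to0$. Moreover $y_{n+1}-y_n=x_{n+1}-x_n-v_n\le0$. So $(y_n)$ has a $\theta$-limit $y^h$. This is also the $\theta$-limit of $(x_n)$, and hence $y^h\in K$.

Since $X_+$ is $\theta$-closed, $y^h\le y_n$ for all $n$. Consequently
$$\lambda(y^h-x_n)\le\|u_n\|\to0.$$
Either (5) or $\theta$-lower semicontinuity now gives $h(y^h)\le\liminf_n h(x_n)=\inf h$. This proves (i).

A minimizer $x$ belongs to every $B(x_n,2^{-n})$. Thus $x\le x_n+w_n$ with $\|w_n\|<2^{-n}$. Passing to the $\theta$-limit proves (ii).

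Given $W$, choose $n$ so large that $x_n-y^h+w\in W$ whenever $\|w\|<2^{-n}$. By (2), all $h'$ near $h$ satisfy
$$S(h',\delta_n/3)\subset S(h,\delta_n)\subset B(x_n,2^{-n})\subset y^h+W-X_+.$$
This proves (iii).

Finally, $y^h$ belongs to every $S(h,\delta)$. Proposition 4.1(b) therefore gives $p(z_k)\to p(y^h)$ along every minimizing sequence. In particular $p(y^h-x)=0$ for every minimizer $x$. If $p$ is strictly positive, (ii) forces $x=y^h$. □

PROOF (of Theorem 3.2). Let $(a_k)$ be dense in $K$. Apply Proposition 4.1 to all the functions $\lambda(\cdot-a_k)$ and $-\lambda(a_k-\cdot)$. Suppose that $h\in\mathscr H$ has a minimizer $y$, and let $\varepsilon>0$. Choose $k$ with $\|a_k-y\|<\varepsilon$.

For small $\delta$, both functions associated with $a_k$ have oscillation less than $\varepsilon$ on $S(h,\delta)$. This set contains $y$. Hence every $z\in S(h,\delta)$ satisfies
$$\lambda(z-a_k)<2\varepsilon,\qquad\lambda(a_k-z)<2\varepsilon.$$
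By (1), $\|z-y\|\le(4\kappa+1)\varepsilon$. So $(P_h)$ is well-posed. □

## 5. Proof of Theorems 3.3 and 3.4

Throughout this section $(\mathscr M,\tau)$ is admissible.

**LEMMA 5.1.** *Let $f\in\mathscr M$. The sets $S(f,\delta)$ are $\tau$-open. For each $x\in K$ and $t>0$ there is $g\in\mathscr M$ such that*
$$d(f,g)\le f(x)-\inf f+t(2+\|x\|)$$
*and every $\tau$-neighborhood of $x$ contains $S(g,\eta)$ for some $\eta>0$.*

PROOF. In case (I), openness follows from (6), and $g=f_{x,t}$ works by (3) and (4).

In case (II), openness follows from monotonicity. Let $\chi$ equal $0$ on $D(x)$ and $1$ on $K\setminus D(x)$. It is increasing and lower semicontinuous, and it is quasiconvex if $K$ is convex. Hence $g=\max\{f,f(x)+t\chi\}$ belongs to $\mathscr M$. It satisfies $0\le g-f\le f(x)-\inf f+t$, $\inf g=f(x)$ and $S(g,t)\subset D(x)$. □

For a nonempty open $U\subset\mathscr M$ and a $\tau$-open $V\subset K$, write $U\to V$ if there is $\eta>0$ such that $S(h,\eta)\subset V$ for all $h\in U$. This relation persists when $U$ is replaced by a nonempty open subset.

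**LEMMA 5.2.** (a) *For each nonempty $\tau$-open $V$ there is $U$ with $U\to V$.*

(b) *Let $U\to V$ and $n\ge1$. There are a nonempty open $U'$, with $\operatorname{cl}U'\subset U$ and $\operatorname{diam}U'\le1/n$, and a nonempty $\tau$-open $V'\subset V$ such that*

- *$V'\subset S(h,1/n)$ for all $h\in U'$;*
- *for every nonempty $\tau$-open $W\subset V'$ there is $U''\subset U'$ with $U''\to W$.*

PROOF. (a) Apply Lemma 5.1 with any $f\in\mathscr M$, any $x\in V$ and $t=1$. By (2), a small open neighborhood $U$ of the resulting function $g$ satisfies $U\to V$.

(b) Fix $f\in U$. Let $U'$ be an open ball about $f$ of radius $\rho$. Take $\rho$ so small that the requirements on the closure and diameter hold, and $S(f,1/(3n))\subset S(h,1/n)$ for all $h\in U'$. Choose $0<\delta\le1/(3n)$ and $t>0$ such that $S(f,\delta)\subset V$ and
$$\delta+t(2+\|x\|)<\rho\qquad(x\in S(f,1)).$$
Put $V'=S(f,\delta)$.

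If $W\subset V'$ is nonempty and $\tau$-open, apply Lemma 5.1 at a point $x\in W$. It gives $g\in U'$ with $S(g,\eta)\subset W$ for some $\eta\in(0,1]$. By (2), a small open neighborhood $U''\subset U'$ of $g$ satisfies $U''\to W$. □

We use the Banach–Mazur theorem [8, Theorem 8.33]: a subset $R$ of a nonempty topological space is residual if and only if the second player, in the Banach–Mazur game on that space, has a strategy ensuring that the intersection of the chosen sets is contained in $R$.

PROOF (of Theorem 3.3). Put $R=\{h\in\mathscr M:\mathfrak F(h)\in\mathscr P\}$.

Suppose that the second player has a strategy $s$ on $K$ as in the theorem. We describe a strategy for the second player on $\mathscr M$. Put $W_0=K$. At round $n$ the first player on $\mathscr M$ chooses a set $U_n$, and inductively $U_n\to W_{n-1}$. Lemma 5.2(b) gives sets $U_n'\subset U_n$ and $V_n\subset W_{n-1}$. Regard $V_n$ as the next move on $K$, and let $W_n\subset V_n$ be the reply prescribed by $s$. On $\mathscr M$, reply with a set $U_n''\subset U_n'$ such that $U_n''\to W_n$.

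If $h\in\bigcap_nU_n''$, there are $\eta_n>0$ with
$$S(h,\eta_n)\subset W_n\subset V_n\subset S(h,1/n).$$
So $\mathfrak F(h)$ is the filter of a play that follows $s$, and $h\in R$. By the Banach–Mazur theorem, $R$ is residual.

Conversely, suppose that $R\supset\bigcap_nO_n$, where each $O_n$ is open and dense. When the first player on $K$ chooses $V_1$, select $U_1\to V_1$ by Lemma 5.2(a). Given $U_n\to V_n$, apply Lemma 5.2(b) to $U_n\cap O_n\to V_n$. This gives a set $U_n'$ and a $\tau$-open set $W_n\subset V_n$, which the second player plays. After the next move $V_{n+1}\subset W_n$, select $U_{n+1}\subset U_n'$ with $U_{n+1}\to V_{n+1}$.

We have $\operatorname{cl}U_{n+1}'\subset U_n'$ and $\operatorname{diam}U'_n\to0$. Since $\mathscr M$ is complete, there is $h\in\bigcap_nU_n'\subset R$. For suitable $\eta_n>0$,
$$S(h,\eta_n)\subset V_n,\qquad V_{n+1}\subset W_n\subset S(h,1/n).$$
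The filter of the play is therefore $\mathfrak F(h)$, which belongs to $\mathscr P$.

The last two assertions follow by taking for $\mathscr P$ the filters whose intersection is nonempty or a singleton, respectively. □

PROOF (of Theorem 3.4). Let $Q$ be the set of points of $K$ that have $\tau$-neighborhoods of arbitrarily small norm diameter. Then $Q=\operatorname{Str}K$ in case (I) and $Q=\operatorname{Min}K$ in case (II). Since $\lambda(q-x)=\operatorname{dist}(x,q+X_+)$, condition (c) says in both cases that $Q$ is $\tau$-dense. The sets $S(h,\delta)$ are $\tau$-open, so

$$\text{the solution of a well-posed problem }(P_h),\ h\in\mathscr M,\text{ belongs to }Q.\tag{9}$$

We use an auxiliary condition, which clearly follows from (c):

(e) Every nonempty $\tau$-open set has nonempty $\tau$-open subsets of arbitrarily small diameter.

*(e) implies (b).* The second player can arrange that $\operatorname{diam}W_n<1/n$. By Theorem 3.3, $\operatorname{diam}S(h,\delta)\to0$ for all $h$ in a residual set.

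*(b) implies (c).* Let $V$ be nonempty and $\tau$-open, and take $U\to V$. By the Baire theorem, $U$ contains a function whose problem is well-posed. Its minimizer belongs to $V\cap Q$ by (9).

*(b) implies (a).* This follows from (2).

*(a) implies (e).* By (i), (iii) and Theorem 3.3, the second player has a strategy ensuring the following: there is $y\in\bigcap_nV_n$ such that every $B(y,r)$, $r>0$, contains some $V_n$.

Suppose that (e) fails. Then there are $\varepsilon>0$ and a nonempty $\tau$-open set $V_1$ all of whose nonempty $\tau$-open subsets have diameter greater than $\varepsilon$. Let the first player begin with $V_1$ against this strategy. After the reply $W_n$, the first player picks $x_n\in W_n$, with $\|x_n-x_{n-1}\|>\varepsilon/2$ if $n\ge2$, and plays
$$V_{n+1}=W_n\cap B(x_n,1/n).$$
Let $y$ be the point associated with this play. Since $y\in V_{n+1}$, we have $\lambda(y-x_n)<1/n$. Since $x_n\in V_n$, we also have $\lambda(x_n-y)\to0$. By (1), $x_n\to y$ in norm, contrary to the choice of the points $x_n$.

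Thus (a), (b) and (c) are equivalent.

Now let $K$ be separable. Clearly (b) implies (d), and Theorem 3.2 gives the converse. If (c) fails, choose a nonempty $\tau$-open $V$ disjoint from $Q$, and take $U\to V$. If $Q=\emptyset$, take $U=\mathscr M$. By (9), no $h\in U$ gives a well-posed problem. Since $\mathscr M$ is stable, Theorem 3.2 shows that the functions in $U$ having a minimizer form a $\sigma$-porous set. □

## 6. Examples of stable classes

**PROPOSITION 6.1.** (a) *A function $f\in\mathscr A$ belongs to $\mathscr I$ if and only if it has an increasing lower semicontinuous extension $F:X\to(-\infty,+\infty]$. If it has a real continuous increasing extension, it belongs to $\mathscr C$.*

(b) *The classes $\mathscr I$ and $\mathscr C$ are closed and stable. If $K$ is convex, so are their subclasses of convex functions and of quasiconvex functions.*

PROOF. (a) Let $F$ be such an extension, and let $\lambda(y-x_n)\to0$. There are $v_n\to0$ with $y-v_n\le x_n$. Hence
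$$F(y)\le\liminf_nF(y-v_n)\le\liminf_nF(x_n).$$
If $F$ is continuous, (6) follows in the same way from $x_n\le y+v_n$.

Conversely, for $f\in\mathscr I$ put
$$F_r(z)=\inf\{f(x):x\in K,\ \lambda(z-x)<r\},\qquad F=\sup_{r>0}F_r.$$
Each $F_r$ is increasing and at least $-a$. If $\|z'-z\|<r/2$, then $F_{r/2}(z')\ge F_r(z)$, so $F$ is lower semicontinuous. On $K$ we clearly have $F\le f$, and (5) gives equality.

(b) Let $f_k\to f$ with $f_k\in\mathscr I$. In checking (5) for $f$, we may pass to a subsequence and assume that $f(x_n)$ is bounded above. Then $(x_n)$ is bounded, and uniform convergence on bounded sets gives (5). If $f_k\in\mathscr C$ and $\lambda(x_n-y)\to0$, then (6) for $f_1$ shows that $(x_n)$ is bounded. So (6) also passes to the limit. Convexity and quasiconvexity are preserved by pointwise limits.

The function $f(x)+t\lambda(\cdot-x)$ is convex, continuous and increasing on $X$. Each of (5), (6), convexity and quasiconvexity is preserved by the maximum of two functions. This proves stability. □

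For all these classes, when nonempty, the exceptional sets in Theorems 3.1 and 3.2 are $\sigma$-porous.

## 7. The uniqueness of a solution in dual spaces

**THEOREM 7.1.** *Let $X$ be the dual of a Banach space $E$, and let $X_+$ and $K$ be weak\* closed. Let $\mathscr M\subset\mathscr I$ have property* (L). *Then* (i)–(iii) *hold on a large subset of $\mathscr M$, with $\theta$ the weak\* topology.*

*If $E$ is separable, then every $h$ in a large subset has a unique minimizer, to which all its minimizing sequences converge weak\*.*

PROOF. Let $(y_n)$ be bounded and decreasing, and let $y,y'$ be weak\* cluster points. Then $y\le y_n$ for all $n$, so $y\le y'$. By symmetry $y=y'$. Weak\* compactness of balls now shows that $(y_n)$ converges. Thus Theorem 3.1 applies.

Suppose that $E$ is separable. Put
$$P=\{e\in E:\langle x,e\rangle\ge0\text{ for all }x\in X_+\}.$$
By the bipolar theorem, $x\ge0$ if and only if $x$ is nonnegative on $P$. Let $(e_k)$ be dense in the intersection of $P$ with the unit ball, and put $p=\sum_k2^{-k}e_k$. If $x\ge0$ and $\langle x,p\rangle=0$, then $x$ vanishes on $P$. Hence $-x\ge0$ and $x=0$. So (iv) applies to $p$.

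Let $h\in\mathscr H$, and let $z$ be a weak\* cluster point of a minimizing sequence. By (iii), $\langle z-y^h,e\rangle\le0$ for all $e\in P$, so $z\le y^h$. By (iv), $\langle y^h-z,p\rangle=0$. Hence $z=y^h$. Minimizing sequences are bounded, so they converge weak\* to $y^h$. □

In $L_\infty$, a weaker closedness assumption suffices and the convergence is stronger.

**PROPOSITION 7.1.** *Let $X=L_\infty(\mu)$ for a finite measure $\mu$, with its usual order. Suppose that $K$ is closed under almost everywhere convergence of norm-bounded sequences, and that $\mathscr M\subset\mathscr I$ has property* (L). *Then every $h$ in a large subset of $\mathscr M$ has a unique minimizer, to which all its minimizing sequences converge in $L_1(\mu)$.*

PROOF. Let $\theta$ be the $L_1$ topology and let $p(x)=\int x\,d\mu$. Bounded decreasing sequences are $\theta$-convergent by dominated convergence. Every $\theta$-convergent sequence has an almost everywhere convergent subsequence. So Theorem 3.1 applies.

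For a minimizing sequence $(z_k)$, assertion (iii) gives $\int(z_k-y^h)_+\,d\mu\to0$, and (iv) gives $\int(z_k-y^h)\,d\mu\to0$. Since $|u|=2u_+-u$, the result follows. □

Separability of $E$ cannot be omitted from the uniqueness assertion of Theorem 7.1, even for weak\* compact $K$.

**EXAMPLE 7.1.** Let $X=\mathbb R\times\ell_\infty([0,1])$, with the maximum norm and the coordinatewise order. Let $K$ consist of the points
$$q_t^-=(t,-\mathbf 1_{[0,t)}),\qquad q_t^+=(t,-\mathbf 1_{[0,t]}),\qquad 0\le t\le1.$$
This copy of the double arrow space is bounded and pointwise closed, hence weak\* compact. Take $\Phi(t)=t$, $a=1$ and $\mathscr M=\mathscr C$. By Theorem 7.1, a generic function has a minimizer.

Put $J(b,c)=\{q_s^\pm\in K:b<s<c\}$. Here $\lambda(x)=\|x_+\|$, so for $0<r<1$,
$$J(t,t+r)\subset B(q_t^\pm,r)\subset J(t,t+r)\cup\{q_t^-,q_t^+\}.$$
Thus the sets $J(b,c)$ are $\tau_\lambda$-open, and every nonempty $\tau_\lambda$-open subset of $J(0,1)$ contains a nonempty one. The first player can therefore always play sets of this form. The intersection then contains $q_t^-$ if and only if it contains $q_t^+$, so it is never a singleton. By Theorem 3.3, uniqueness is not generic.

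## 8. One constraint in the spaces $L_\infty$ and $C[0,1]$

Let $X$ be $L_\infty[0,1]$ or $C[0,1]$, and let
$$K=\Big\{x\in X:0\le x\le1,\ \int_0^1x(s)\,ds\ge\tfrac12\Big\}.$$
Take $\Phi(t)=t$ and $a=1$. Let $\mathscr M$ be $\mathscr C$ or its subclass of convex functions.

**LEMMA 8.1.** *In both spaces, $\operatorname{Str}K=\emptyset$ and $K\subset\operatorname{Min}K+X_+$.*

PROOF. Let $x\in K$ and $0<r<1$. The set $\{x>1/4\}$ has positive measure, and it is open if $x$ is continuous. Choose $\psi\in X$ with $0\le\psi\le1$ and $\int\psi\le r/2$, equal to $1$ on a subset of $\{x>1/4\}$ of positive measure. Then
$$x'=(1-\psi)\big((1-r)x+r\big)$$
belongs to $K$, satisfies $x'\le x+r$, and has $\|x'-x\|\ge1/4$. So $x$ is not strictly minimal.

The element $x/(2\int x)$ of $K$ lies below $x$. Its integral is $1/2$, so it is minimal. □

**EXAMPLE 8.1.** Let $X=L_\infty[0,1]$. By Proposition 7.1, every $h\in\mathscr M$ outside a $\sigma$-porous set has a unique minimizer, and its minimizing sequences converge in $L_1$. By (9) and Lemma 8.1, no $h\in\mathscr M$ gives a problem that is well-posed in norm. By Theorem 3.4, the full conclusion of [11, Theorem 3.1] fails. The topology $\theta$ in (iii) therefore cannot be replaced by the norm topology.

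Although $K$ is weak\* compact, the Weierstrass theorem does not explain this existence result. The function
$$\varphi(x)=\lim_{s\downarrow0}\ \operatorname*{ess\,sup}_{[0,s]}x$$
is convex, increasing and Lipschitz on $X$, and $0\le\varphi\le1$ on $K$. For $f\in\mathscr M$ and $t>0$ we have $f+t\varphi\in\mathscr M$. The points $x_k=\mathbf 1_{[1/k,1]}\in K$, $k\ge2$, converge to $\mathbf 1$ in $L_1$ and weak\*, while
$$(f+t\varphi)(x_k)=f(x_k)\le f(\mathbf 1)=(f+t\varphi)(\mathbf 1)-t.$$
So $f+t\varphi$ is lower semicontinuous in neither topology. Uniform limits preserve lower semicontinuity. Hence the members of $\mathscr M$ that are weak\* or $L_1$ lower semicontinuous form a closed nowhere dense set.

Unsolvable problems do occur. Consider $h(x)=\varphi(x)+\int_0^1s\,x(s)\,ds$. The integral is at least $1/8$ on $K$, with equality only at $\mathbf 1_{[0,1/2]}$, where $\varphi=1$. The points $\mathbf 1_{[\varepsilon,1/2+\varepsilon]}$ show that $\inf h=1/8$, so the infimum is not attained.

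**EXAMPLE 8.2.** Let $X=C[0,1]$. Now $K$ is separable. By Lemma 8.1 and Theorem 3.4, the functions in $\mathscr M$ that attain their infimum form a $\sigma$-porous set, although they are dense by (3) and (4). In contrast, case (II) of the same theorem shows that a generic increasing lower semicontinuous function on this $K$ gives a well-posed problem.
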